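# Limited Memory, Payoff Shocks and Efficiency

Claude

*Autonomous unpublished manuscript*

JEL: C7, D8

## Abstract

We add independent and identically distributed normal payoff shocks, period by period, to the Huck–Sarin model of players who remember a fixed number of payoffs from each strategy and choose the strategy with the best record. The players share a memory size and a minimum, maximum or weighted average evaluation rule, and they never experiment. In three classes of generic games they come to spend almost all their time at Pareto efficient, individually rational outcomes, even if each remembers only one payoff per strategy. If the shock is common and the game has a *threat point*, they reach the egalitarian bargaining solution relative to that point. This gives cooperation in the Prisoner's Dilemma and the cartel in nearly symmetric Cournot oligopolies. With a common shock they also reach efficiency in two-player games that meet an explicit regularity condition. With shocks that are independent across players they reach it in almost all random games with many strategies and uniformly distributed payoffs.

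## 1 Introduction

How well can people do when all they have is a short record of what each of their actions has paid? Huck and Sarin (2004) pose this question for players who keep the last $H$ payoffs from each strategy, evaluate each record by a monotonic rule, and choose the strategy that looks best. The players need not know that they have opponents.

The known answers suggest caution rather than efficiency. Against nature, with finitely many possible payoffs, such an agent ends up with her maxmin strategy (Sarin 2000). Against other players she may end up at any profile that gives everybody at least the maxmin payoff. Huck and Sarin select among these profiles by letting players occasionally misremember. They obtain efficiency for optimists in games of common interest, and mutual defection in the Prisoner's Dilemma for pessimists and for players with $H=1$. They leave the outcome in most other games open.

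In this paper the players face nature and each other at the same time. We remove the misremembering and add a normal shock of fixed variance to payoffs. The shock is either *common* to the players or *private*, that is, independent across them. All players have the same memory size and use the same minimum, maximum or weighted average rule. Our results hold for every memory size, variance and initial memory. They concern the limit as time passes, with no vanishing rate of mutation or experimentation.

Our first result concerns games with a *threat point*. This is a profile $d$ such that, at every other profile, a single player gains least relative to $d$, and she is one of those who depart from $d$. With a common shock, play concentrates on the profiles that maximize the smallest gain over $d$. The players thus carry out the egalitarian bargaining solution of Kalai (1977), and they find the threats by themselves. With two players, $d$ is a saddle point of the game of payoff differences, so the outcome is the pure-strategy version of an arbitration scheme of Raiffa (1953). The same scheme with transfers gives the value of Kalai and Kalai (2013). With private shocks the players get no further than the best unilateral deviation from $d$. In a generic Prisoner's Dilemma they therefore cooperate if their luck is shared and defect if it is independent.

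Our second result does without a threat point. With a common shock, play is asymptotically Pareto efficient in every generic two-player game whose payoff differences are distinct and satisfy a regularity condition. The condition is automatic if one player has two strategies. Our third result shows that shared luck is not always needed. Fix the number of players and draw the payoffs independently and uniformly. With probability tending to one as the number of strategies grows, play under private shocks is asymptotically Pareto efficient.

The mechanism is simple. A player leaves a strategy only after a payoff worse than the one she remembers from some alternative. Her memories therefore get worse, and it takes ever rarer shocks to move her. Far out in a normal tail, a small advantage in payoffs makes such a shock much rarer still. So nearly all time is spent at the visited profile that best protects the most exposed player. The main work is to show that every profile keeps being visited.

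Several papers obtain efficiency from payoff-based learning. Karandikar, Mookherjee, Ray and Vega-Redondo (1998) treat a class of symmetric $2\times2$ games, with slowly adjusting aspirations and rare trembles. Arieli and Babichenko (2012) obtain approximate efficiency in generic two-player games from a testing procedure. Marden, Young and Pao (2014) cover more games than we do, with a rule built for the purpose and an experimentation rate that tends to zero. Wang and Wu (2026) obtain collusion among players who test beliefs and explore at payoff-dependent rates. Our players have no aspirations, beliefs or experiments, and nothing is tuned to the game.

The idea that synchronized learners collude comes from work on pricing algorithms. Hansen, Misra and Pai (2021) find it for upper confidence bound algorithms. Douglas, Provost and Sundararajan (2026) prove it for symmetric deterministic learners in the Prisoner's Dilemma. Banchio and Mantegazza (2023) find a related effect in a fluid approximation of Q-learning. Closest in spirit is Compte (2023), whose simulations show that perfectly correlated payoff shocks help Q-learners escape from defection. We prove almost sure convergence of frequencies, from arbitrary initial conditions, in asymmetric games with many strategies. When there is a threat point we also identify how the gains are divided, for any number of players.

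Section 2 sets out the model, and Section 3 relates switches to calendar time. Sections 4, 5 and 6 prove the three results for $H=1$. Section 7 extends them to every $H$. Section 8 discusses limitations and Section 9 concludes.

## 2 The Model

There are $n\ge2$ players. Player $i$ has a finite number $J_i\ge2$ of strategies, $S$ is the set of profiles, and $u_i:S\to\mathbb R$ is her payoff function. Let $U=\max_{i,s}|u_i(s)|$. The game is *generic* if no player has the same payoff at two profiles. A profile is *individually rational* if it gives each player at least her pure maxmin payoff. In generic games these profiles are the limited memory equilibria of Huck and Sarin.

In period $t$ the profile $s(t)$ is played, and player $i$ receives
$$u_i(s(t))-z_i(t).$$
Each $z_i(t)$ is normal with mean zero and variance $\sigma^2>0$, and shocks are independent across periods. They are *common* if $z_1(t)=\dots=z_n(t)$, and *private* if they are independent across players.

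Each player remembers the last $H$ payoffs from each of her strategies. Initial memories are arbitrary. All players evaluate these records by the same rule: the minimum, the maximum, or an average with fixed positive weights. A player keeps her strategy unless another has a strictly higher evaluation, in which case she moves to a best one. Remaining ties are broken in a fixed order.

**Definition 1** Play *concentrates on* $A\subseteq S$ if, from every initial memory, $P(s(t)\in A)\to1$ and the fraction of the first $t$ periods spent in $A$ tends to one almost surely.

Proposition 1 and Theorems 1–3 hold for every $H$ and each of these rules. In Sections 3–6 we prove them for $H=1$, where the rules coincide. We do so for any shock with a positive continuous density whose tail $G(x)=P(z>x)$ satisfies
$$-G'(x)/G(x)=\kappa x+O(1)\quad\text{as }x\to\infty \tag{1}$$
for some $\kappa>0$. The normal law has $\kappa=1/\sigma^2$. Section 7 deduces the general case.

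## 3 Spells and Switches

Each strategy that is not being played has a stored payoff. We call the negative of this payoff its *mark*. Let $y_i$ be the lowest mark of player $i$. Her *margin* at the current profile $s$ is
$$r_i=y_i+u_i(s).$$
She moves exactly when $z_i>r_i$. She then *takes up* her lowest mark, meaning that she plays the strategy that carried it. The strategy she leaves gets the mark $z_i-u_i(s)=y_i+(z_i-r_i)$. We call $z_i-r_i$ her *step*. Thus $y_i$ never falls, and each move raises the sum of her marks by her step.

The *state* consists of the profile and the marks. A *spell* is a maximal run of periods with the same profile, and it ends with a *switch*. The margin of a spell is $r=\min_i r_i$. The *overshoot* of a switch is the largest value of $z_i-r$ among the movers. Given the state, under either kind of shock,
$$P(\text{step of }i>e\mid i\text{ moves})=\frac{G(r_i+e)}{G(r_i)},\qquad P(\text{overshoot}>e)\le n\,\frac{G(r+e)}{G(r)}.\tag{2}$$

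Let $Y=\min_i y_i$ and $X=\sum_i y_i$. *Stage* $j$ consists of the spells with $j\le Y<j+1$. Put $\rho_j=(\log j)^2/j$. The letter $C$ denotes constants that depend only on the game and the law of the shock. "Late" means beyond some almost surely finite stage.

**Lemma 1** *Almost surely $Y\to\infty$, and the following hold in every late stage $j$.*

*(a) There are at most $Cj$ spells.*

*(b) Every overshoot is at most $\rho_j$.*

*(c) Every mark of player $i$ is at most $j+C$ and at most $y_i+2\rho_j$.*

*(d) Starting at any switch of the stage, the next $\lceil\sqrt j\rceil$ overshoots sum to at most $C/\sqrt j$, and the next $\lceil(\log j)^3\rceil$ steps of any one player sum to at least $(\log j)^3/(Cj)$.*

**Proof.** In stage $j$ we have $j-U\le r\le j+U+1$, and a player with the lowest margin has $y_i<j+2U+1$. Let $\Phi$ be the sum of $(j+2U+2-p)^+$ over all marks $p$. During the stage $\Phi\le C$, and $\Phi$ never rises. At each switch a given player with the lowest margin moves with probability at least $1/n$. Then $\Phi$ falls by at least the smaller of 1 and her step. Hence every stage ends, and $Y\to\infty$.

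By (1) and (2), for large $j$ this step exceeds $1/j$ with probability bounded away from zero. That can happen only $O(j)$ times in the stage, so (a) fails with probability exponentially small in $j$. An overshoot in stage $j$ or later exceeds $e$ with conditional probability at most $n\exp(-\kappa je/2)$. A union bound over $Cj$ switches, Chernoff's inequality and the Borel–Cantelli lemma now give (a), (b) and the first half of (d).

A mark created in a late stage $j'$ is at most $j'+2U+2$, and it exceeds the mark just taken up by at most $\rho_{j'}$. If it still stands in stage $j$, then $j-2U-2\le j'\le j$. This gives (c).

Finally, by (c) a player's margin is $j+O(1)$ until her steps have summed to 1. Up to then each of her steps exceeds $1/j$ with probability bounded away from zero. The same three tools give the second half of (d). □

Write $r(k)$ for the margin of spell $k$. Call spell $k$ *$\gamma$-short* if some earlier spell had margin at least $r(k)+\gamma$.

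**Lemma 2** *Let $\gamma>0$. Suppose that, from every initial memory, almost surely all late spells outside $A$ are $\gamma$-short. Then play concentrates on $A$.*

**Proof.** Condition on the whole sequence of states. The spell lengths $T_k$ are then independent geometric variables, with means $m_k$ between $1/(nG(r(k)))$ and $1/G(r(k))$. Let $k$ be a $\gamma$-short spell in stage $j$, and let $l=l(k)$ be the earlier spell in the definition. By Lemma 1 and (1),
$$k=O(j^2),\qquad m_k/m_l\le\exp(-(\gamma-o(1))\kappa j).$$
Hence $k^4m_k/m_l$ is summable over the $\gamma$-short spells.

Given all lengths except $T_l$, at most $T_k$ values of $T_l$ place period $t$ in spell $k$. Each of these values has probability at most $1/m_l$. So $t$ lies in spell $k$ with probability at most $m_k/m_l$. For fixed $k$ this probability tends to zero as $t\to\infty$. Dominated convergence gives $P(s(t)\notin A)\to0$.

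Each of the events $T_k>k^2m_k$ and $T_l<m_l/k^2$ has probability at most $k^{-2}$. So almost surely $T_k\le k^4(m_k/m_l)T_l$ for all late $\gamma$-short spells. Such a spell never occupies more than the fraction $k^4m_k/m_l$ of the first $t$ periods. Dominated convergence gives the claim about frequencies. □

The individual rationality found by Huck and Sarin survives the shocks.

**Proposition 1** *In every game, with common or private shocks, play concentrates on the individually rational profiles.*

**Proof.** Let $a$ be a maxmin strategy of player $i$ and $v$ her maxmin payoff. Consider a late spell with $u_i(s)<v$. Then $a$ is not being played, and it carries a mark of at least $y_i$. The shock that created this mark was at least $y_i+v$. By Lemma 1(b), the spell ended by that shock had margin at least $y_i+v-o(1)$. The present margin is at most $y_i+u_i(s)$, so Lemma 2 applies. □

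**Definition 2** A profile *recurs* if, from every initial memory, almost surely it is played in infinitely many spells and the rise in $X$ between consecutive ones tends to zero.

**Lemma 3** *If the game is generic and every profile recurs, then play concentrates on the Pareto efficient, individually rational profiles.*

**Proof.** If $s$ is inefficient, genericity gives a profile $s'$ and a $\gamma>0$ with $u_i(s')\ge u_i(s)+2\gamma$ for all $i$. A late spell at $s$ is preceded by a spell at $s'$ in which every $y_i$ was within $\gamma$ of its present value. So the spell at $s$ is $\gamma$-short. Apply Lemma 2 and Proposition 1. □

## 4 Games with a Threat Point

**Definition 3** A profile $d$ is a *threat point* if, at every $s\ne d$, the gain $u_i(s)-u_i(d)$ is smallest for a single player $i(s)$, and this player's strategy in $s$ differs from her strategy in $d$.

The condition is closely related to Schaffer's (1988) stability in relative payoffs, with payoffs measured from $d$. Write
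$$g(s)=\min_i\,[u_i(s)-u_i(d)].$$

**Theorem 1** *Suppose that the game has a threat point $d$.*

*(a) With common shocks, play concentrates on the profiles that maximize $g$ over $S$. In a generic game these are Pareto efficient.*

*(b) With private shocks, play concentrates on the profiles that maximize $g$ among $d$ and the unilateral deviations from $d$. In particular it concentrates on $d$ if $d$ is a strict Nash equilibrium.*

**Proof.** Subtract constants from payoffs and memories so that $u_i(d)=0$ for all $i$. Let $\gamma_0>0$ be the least difference between the smallest and second smallest payoff at a profile other than $d$.

*Step 1: all marks come within $o(1)$ of $Y$.* Fix $0<\delta<\gamma_0/2$ and a time after which all overshoots are at most $\delta$. Let $B$ be the highest mark at that time, and put $b=\max(B,Y+\delta)$, which never falls. We claim that from then on every mark on a strategy $d_i$ is at most $b$, and every mark is at most $b+\delta$. There are three ways to create a mark.

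- Player $i$ leaves a strategy other than $d_i$. Then $d_i$ carries a mark, so $y_i\le b$, and the new mark is at most $b+\delta$.
- She leaves $d_i$ at the profile $d$. The new mark is her shock, which is at most $Y+\delta\le b$.
- She leaves $d_i$ at $s\ne d$. Then $l=i(s)$ is another player, and the new mark is at most $y_l+u_l(s)+\delta-u_i(s)\le b+2\delta-\gamma_0<b$.

The claim follows by induction. Once $Y>B$, all marks lie in $[Y,Y+2\delta]$, and $\delta$ was arbitrary.

It follows that a spell at $s$ has margin $Y+g(s)+o(1)$. It also follows that in late spells at $s\ne d$ only $i(s)$ moves. Hence $d$ is played in infinitely many spells. Otherwise some player would stay away from $d_i$ forever, and its mark would bound $Y$. By Lemma 2, it remains to identify the profiles that are played late and to show that they recur.

*Step 2: private shocks.* A switch has two or more movers with probability at most $n^2G(r)$. By Lemma 1(a) this happens finitely often. After a late visit to $d$, therefore, one player leaves, and she alone moves until she returns. Only $d$ and its unilateral deviations are played. By Step 1 each mark is taken up before $X$ has risen by more than $o(1)$, so all these profiles recur. This proves (b).

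*Step 3: common shocks.* Define a *pruned* process as follows. At $d$ it moves like the true one. At $s\ne d$ only $i(s)$ moves, with a shock conditioned to exceed her own margin. By Step 1 we can couple the processes so that, almost surely, for some $k$ the true sequence of states agrees from spell $k$ on with the pruned process started there. So we study the pruned process from an arbitrary state with profile $d$.

A *cycle* runs from one visit to $d$ to the next. Let $\zeta_m$ be the shock that ends the spell at $d$ in cycle $m$. Every player with a mark below $\zeta_m$ moves, and gives $d_i$ the mark $\zeta_m$. She returns to $d_i$ when her other marks all exceed $\zeta_m$, and then stays there for the rest of the cycle. So each cycle ends almost surely, and it ends with every mark above $\zeta_m$. The $\zeta_m$ increase, and they tend to infinity because the shock is unbounded.

Let the *history* of the first $m$ cycles consist of the profiles, the shocks $\zeta_1,\dots,\zeta_m$, and the marks that have been taken up. Suppose that the initial marks have all been taken up. Each standing mark was then created at a profile other than $d$, by a shock of its own. The history determines all other shocks.

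The joint density of the shocks is a product of terms $-G'(z)/G(\text{margin})$. The history determines every denominator, since each margin is computed from a mark taken up at that switch. Moreover, the history occurs exactly when each standing mark exceeds $\zeta_m$. Hence, given the history, the standing marks are independent. One created by player $i$ at $s$ has the law of $z-u_i(s)$ conditioned to exceed $\zeta_m$.

Measure distances from $\zeta_m$ in units of $1/(\kappa\zeta_m)$. By (1), the standing marks and the next overshoot converge in law to independent standard exponential variables as $\zeta_m\to\infty$. Fix $s\ne d$ and consider the following event:

- for each $i$ with $s_i\ne d_i$, the mark on $s_i$ lies in $(0,1)$;
- every other mark exceeds 3;
- the next overshoot lies in $(1,2)$.

On this event the next profile is $s$. For large $\zeta_m$ the event has conditional probability bounded away from zero. By Borel–Cantelli, for all large $m$ every profile is played between cycles $m$ and $m+C\log m$.

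Return to the true process. A cycle in stage $j$ has index $m=O(j^2)$, and by Lemma 1 it raises $\zeta_m$ by $O(\rho_j)$. Since $\rho_j\log j\to0$ and $X=n\zeta_m+o(1)$, every profile recurs. This proves (a). □

**Corollary 1**

*(a) Consider a Prisoner's Dilemma in which the two players' gains from mutual cooperation over mutual defection are unequal. Play concentrates on mutual cooperation with common shocks, and on mutual defection with private shocks.*

*(b) Let $u_i(s)=F(s)-k_i(s_i)$, where $F$ is arbitrary and $k_i$ has a unique minimizer $d_i$. Suppose that no two players have a positive extra cost $k_i(a)-k_i(d_i)$ in common. With common shocks, play concentrates on the maximizers of $F(s)-\max_i[k_i(s_i)-k_i(d_i)]$.*

*(c) Consider $n$ identical Cournot firms with strictly decreasing inverse demand $p$ and strictly convex cost $k$. Outputs lie in a finite set of positive numbers that contains the Walrasian output $q^w$. Suppose that $p(nq)q-k(q)$ has a unique maximizer $q^*$ in this set. For almost every sufficiently small perturbation of the payoffs, play with common shocks concentrates on $(q^*,\dots,q^*)$.*

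**Proof.** In (a), mutual defection is a threat point. In (b), the smallest gain goes to the player with the largest extra cost, so $d$ is a threat point.

For (c) we use the argument of Vega-Redondo (1997). Take a profile other than $(q^w,\dots,q^w)$, with total output $Q$. Some firm has $q\ne q^w$ and $(q-q^w)(Q-nq^w)\ge0$. Then
$$p(Q)(q-q^w)\le p(nq^w)(q-q^w)<k(q)-k(q^w),$$
so it earns strictly less than any firm producing $q^w$. These inequalities survive small perturbations, and almost every perturbation removes ties. The Walrasian profile is then a threat point. Before the perturbation, a firm with the smallest output $q$ earns at most $p(nq)q-k(q)$, with equality only if all outputs are equal. So $(q^*,\dots,q^*)$ is the unique maximizer of $g$, and it remains so after a small perturbation. □

The collusion in (c) does not rest on symmetry. The firms may begin with different memories, and away from the Walrasian profile they eventually move one at a time.

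## 5 Two-Player Games

Let $n=2$, with player 1 choosing the row, and suppose that $\Delta=u_1-u_2$ takes distinct values at distinct profiles. Put
$$v^-=\max_a\min_b\Delta(a,b),\qquad v^+=\min_b\max_a\Delta(a,b).$$
A threat point is the same as a saddle point of $\Delta$, so one exists exactly when $v^-=v^+$. This is the case in exact potential games, where $\Delta$ is additively separable. We now allow $v^-<v^+$.

Let $c=y_2-y_1$, so that $r_1-r_2=\Delta(s)-c$. For a number $c$ that is not a value of $\Delta$, define a random walk $W_c$ on $S$. At $s$ the mover is player 1 if $\Delta(s)<c$, and player 2 otherwise. The mover chooses uniformly among her other strategies. Let $f(s)=-1/(J_1-1)$ if player 1 moves and $f(s)=1/(J_2-1)$ if player 2 moves. The *drift* $\mu(c)$ is the long-run average of $f$.

The drift does not depend on the starting profile. If $v^-<c<v^+$, every column has a profile at which player 2 moves, and every row has one at which player 1 moves. Each closed set of the walk then contains a whole row and a whole column, so there is a single recurrent class $K_c$. If $c>v^+$, the recurrent classes are the columns in which only player 1 moves, and $\mu(c)=-1/(J_1-1)$. Likewise $\mu(c)=1/(J_2-1)$ if $c<v^-$.

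**Definition 4** The game is *regular* if, for each $c\in(v^-,v^+)$ that is not a value of $\Delta$, either $K_c=S$ or $\mu(c)\ne0$.

Regularity depends only on the order of the values of $\Delta$, and it can be checked by solving finitely many linear systems. It holds whenever a player has two strategies. For example, with two rows, a row in $K_c$ leads through a column to the other row, so $K_c=S$.

**Theorem 2** *Consider a generic, regular two-player game in which $\Delta$ takes distinct values. With common shocks, play concentrates on the Pareto efficient, individually rational profiles.*

**Proof.** Fix a profile $s^*$. By Lemma 3 it is enough to show that $s^*$ recurs.

*Step 1: in late stages, $v^--3\rho_j\le c\le v^++3\rho_j$.* Let $b$ be the column that attains $v^+$. When player 2 leaves $b$, its new mark is at most $y_1+v^+$ plus the overshoot. Until she leaves $b$ again, $y_2$ exceeds this mark by at most one step. The two switches concerned lie a bounded number of stages back, so Lemma 1(b) gives the upper bound. The lower bound is symmetric.

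*Step 2: in late stages, all standing marks are taken up within $(\log j)^7$ switches.* Suppose that player 2 does not move. During any rise of $y_1$ by more than $4\rho_j$, player 1 moves at every profile of the column, by Lemma 1(b,c). She moves at $s$ only if $\Delta(s)\le c+\rho_j$, and $c$ is falling. So $c\ge v^+-\rho_j$ when that rise began. By Step 1, this is impossible if $y_1$ had already risen by more than $4\rho_j$.

Thus neither $y_i$ rises by more than $10\rho_j$ between moves of the other player. Let $L=\lceil(\log j)^3\rceil$. By Lemma 1(c,d), any $L$ moves of player $i$ raise $y_i$ by more than $10\rho_j$. So each player moves at least once in any $L$ switches, and she takes up all her marks in any $L^2$ switches.

*Step 3: blocks.* Let $\Psi$ be a continuous function with slope $-\operatorname{sign}\mu(c)$ at each $c$ that is not a value of $\Delta$. Divide the switches into consecutive *blocks*, where a block that starts in stage $j$ has $N=\lceil\sqrt j\rceil$ switches.

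**Lemma 4** *There is an $\eta>0$ with the following property. Let a block start in stage $j$ from a state satisfying Lemma 1(c) and Step 1. With conditional probability $1-o(1)$, if its initial marks are taken up within $(\log j)^7$ switches, then $\Psi(c)$ falls by at least $\eta/\sqrt j$ over the block in each of these cases:*

*(i) the block starts with $\mu(c)\ne0$ and with $c$ at least $j^{-1/4}$ from every value of $\Delta$;*

*(ii) $s^*$ is not played in the block.*

**Proof.** Let $d$ now denote a profile whose value $\Delta(d)$ is nearest to the initial $c$. For large $j$ we have $v^-\le\Delta(d)\le v^+$. Let $W_+$ and $W_-$ be the walks for $c$ just above and just below $\Delta(d)$, with drifts $\mu_+$ and $\mu_-$. They differ only at $d$.

Measure marks in units of $1/(\kappa j)$. Put $D=\kappa j(c-\Delta(d))$ and $\psi(D)=\kappa j\Psi(c)$. In the relevant range, $\psi$ is linear on each side of zero, and we extend it linearly. We must show that $\psi$ falls by a fixed multiple of $N$.

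By (1), each overshoot is within $O(1/j)$ in total variation of a standard exponential variable. With probability $1-o(1)$, therefore, the block agrees with the following exact model. Overshoots are independent standard exponentials. At $s\ne d$ only the player prescribed by the walks moves. At $d$ the true rule applies, so player 1 moves if $D>0$, player 2 moves if $D<0$, and both move if the overshoot exceeds $|D|$.

*Hidden marks.* Suppose that we observe only the initial state, the profiles, the $y_i$, and the shocks at $d$. Call a mark *hidden* if it was created during the block at a profile other than $d$. Call a player *fresh* if all her marks are hidden. By induction and lack of memory, just after a player takes up a mark, her hidden marks exceed it by independent standard exponentials. This has two consequences:

- a fresh player who moves chooses uniformly among her other strategies;
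- a move that leaves player $i$ fresh raises $y_i$ by an independent exponential with mean $1/(J_i-1)$.

So away from $d$ fresh players follow the walk, and $D$ changes by $f(s)$ on average.

In case (i), $|D|$ stays large and $d$ can be treated like any other profile. The law of large numbers for finite Markov chains, which is unaffected by $o(N)$ exceptional transitions, shows that $\psi$ changes by $-|\mu(c)|N+o(N)$.

For case (ii), start when the initial marks are gone. The only marks that are not hidden then sit on $d_1$ and $d_2$, so both players are fresh at every visit to $d$. A player who leaves $d$ with step $e$ is fresh again when she takes up $d_i$. The number of her moves until then is stochastically at most one plus a Poisson variable with mean $(J_i-2)e$. This number therefore has an exponential tail, uniformly in $D$.

*Suppose that the walks cannot reach $d$ from some profile.* Then they have a common recurrent class $K$ that omits $d$. If $\Delta(d)=v^+$, the only recurrent class of $W_+$ is the column of $d$, and similarly for $v^-$. So $v^-<\Delta(d)<v^+$. Regularity gives $\mu_+=\mu_-\ne0$.

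The class $K$ contains a row and a column, so each move by a fresh player enters it with probability bounded away from zero. Hence, with probability $1-o(1)$, play enters $K$ within $o(N)$ switches, and only $o(N)$ moves are made by players who are not fresh. Play stays in $K$, and the law of large numbers applies as before.

*Suppose that the walks can reach $d$ from every profile.* Consider the cycles between visits to $d$. The law of a cycle depends only on its initial $D$. Any $|S|$ consecutive switches contain, with probability bounded away from zero, a return to $d$ or a move by a player who is not fresh. So cycle lengths have exponential tails, uniformly in $D$. The change in $\psi$ over a cycle has a bounded second moment.

As $D\to+\infty$, a cycle agrees with probability $1-e^{-D}$ with one in which only player 1 moves at $d$. That is a cycle of $W_+$. If $T$ is its length, its mean change in $D$ is $\mu_+ET$. So the mean change in $\psi$ tends to $-|\mu_+|ET$. If $\mu_+=0$, regularity makes $W_+$ irreducible, and its cycle visits $s^*$ with positive probability. The same holds as $D\to-\infty$.

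Choose $D_0$ large. Call a cycle *promising* if it starts with $|D|\le D_0$, or on a side where the drift is zero. In every other cycle the mean change in $\psi$ is at most some fixed negative number.

We claim that a promising cycle, or the next one, visits $s^*$ with probability bounded away from zero. Only the case $|D|\le D_0$ remains. Both players then move with probability at least $e^{-D_0}$. Given this, the cycle ends at $D'+E_2-E_1$, where $E_i$ is the rise in $y_i$ at player $i$'s last move. The $E_i$ concern only marks that are not taken up in the cycle. By the density argument in the proof of Theorem 1, they are exponential and independent of each other and of $D'$. The variable $D'$ is uniformly tight.

So the next cycle starts in each of $(1,2)$ and $(-2,-1)$ with probability bounded away from zero. From one or other of these intervals, each of the sets of movers $\{1\}$, $\{2\}$ and $\{1,2\}$ has probability bounded away from zero. The movers choose uniformly and independently, which proves the claim.

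With probability $1-o(1)$, all of the following now hold:

- the number of complete cycles is at least a fixed multiple of $N$;
- the switches outside them change $\psi$ by $o(N)$;
- the changes in $\psi$ over the cycles sum to within $o(N)$ of the sum of their conditional means, by Doob's inequality;
- either $s^*$ is played or at most $\sqrt N$ cycles are promising.

If $s^*$ is not played, $\psi$ therefore falls by a fixed multiple of $N$. □

*Step 4.* By Chernoff's inequality and Borel–Cantelli, the conclusion of Lemma 4 fails in only $o(\sqrt j)$ of the $O(\sqrt j)$ blocks that start in stage $j$. By Lemma 1(d), each block changes $X$ and $\Psi(c)$ by $O(1/\sqrt j)$.

Consider a late run of blocks that all fall under (i) or (ii). If it raises $X$ by $x\le2$, it lowers $\Psi(c)$ by at least $\eta'x-o(1)$, for a fixed $\eta'>0$. Longer runs can be split. So for each $\delta\in(0,1)$, every late run of this kind that raises $X$ by at least $\delta$ lowers $\Psi(c)$ by at least $\eta'\delta/2$.

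The sequence $\Psi(c)$ is bounded, by Step 1. If it did not converge, it would infinitely often cross upward some closed interval that contains none of the numbers $\Psi(\Delta(s))$. Blocks starting in that interval fall under (i), and each crossing raises $X$ by a fixed amount. This contradicts the last paragraph, so $\Psi(c)$ converges.

If $s^*$ did not recur, there would be a $\delta>0$ and arbitrarily late runs under (ii) that raise $X$ by $\delta$. Then $\Psi(c)$ would not converge. Hence $s^*$ recurs. □

## 6 Large Games

Private shocks fail in Theorem 1 because single moves lead back to the threat point. When there are many strategies, single moves usually lead everywhere.

**Theorem 3** *Fix $n$. Give each player $J$ strategies, and draw all payoffs independently and uniformly from $[0,1]$. With probability tending to one as $J\to\infty$, the game is such that play with private shocks concentrates on the Pareto efficient, individually rational profiles.*

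**Proof.** Let $\alpha=1/(8n)$. A *line* of player $i$ is a set of $J$ profiles that differ only in her strategy. A profile has *type* $l$ if $u_l<\alpha/4$ and $u_m>1-\alpha/4$ for all $m\ne l$. With probability tending to one, the game is generic and has the following properties for all players $l$.

(R1) Among any $J-1$ profiles of a line, the fraction with $u_l\le2\alpha$ is below $3\alpha$.

(R2) Among any $J-1$ profiles of a line, the fraction with $u_l<u_m-\alpha$ for all $m\ne l$ is above $6\alpha$.

(R3) For any two distinct lines of a player $i\ne l$, some strategy of $i$ gives type $l$ on the first line and type $i$ on the second.

Indeed, the event in (R2) has probability $(1-\alpha)^n/n\ge7\alpha$ at each profile. Each requirement fails with probability exponentially small in $J$, and there are polynomially many of them. Fix a game with these properties.

Suppose that we observe only the profiles and the $y_i$, and that the initial marks are gone. Who moves depends on the marks only through the $y_i$, and each mark comes from a shock of its own. So, just after a player takes up a mark, her marks are independent, each with the law of some $z-u_i(s)$ conditioned to exceed the mark taken up. Given their minimum, each is the lowest with probability proportional to its hazard rate there. By (1), a mover in a late stage thus chooses each alternative with conditional probability $(1+o(1))/(J-1)$. As in Theorem 1, a switch has several movers with probability $o(1)$, and this happens finitely often.

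We first show that $R=\max_i y_i-Y$ eventually stays below $1-\alpha$. Use blocks of $N=\lceil\sqrt j\rceil$ switches, and let $N_i$ be the number of moves of player $i$ in a block. By (1), (2), Chernoff's inequality and Borel–Cantelli, her steps in a late block sum to $(N_i+o(N))/(\kappa j)$. By Lemma 1(c), $y_i$ rises by
$$\frac{N_i+o(N)}{(J-1)\kappa j}.$$

A player $l$ who starts a late block with $y_l\ge Y+1-7\alpha/4$ moves only where $u_l\le2\alpha$. A player who starts it with $y_l\le Y+\alpha/2$ moves at every profile of the kind in (R2). By (R1), (R2) and Azuma's inequality, in all late blocks the former has $N_l\le4\alpha N$ and the latter has $N_l\ge5\alpha N$.

So a late block that starts with $R\ge1-3\alpha/2$ lowers $R$ by at least $1/(C\sqrt j)$. Every block changes $R$ and $Y$ by $O(1/\sqrt j)$, and $Y\to\infty$. Hence eventually $R<1-\alpha$. From then on, at a profile of type $l$, player $l$ has the lowest margin by at least $\alpha/2$, and she is the mover.

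Now fix a profile $s^*$. By (R3), from any profile one move can lead to a profile of some type $i$. Again by (R3), a move of $i$ followed by a move of $l$ can change $l$'s strategy to $s^*_l$ and arrive at another profile of type $i$. After doing this for each $l\ne i$ who needs it, at most one more move of $i$ reaches $s^*$.

So $s^*$ is reached within $2n$ switches with conditional probability bounded away from zero. By Borel–Cantelli, in late stages it is played in every $C\log j$ consecutive spells. These raise $X$ by $O(\rho_j\log j)$. Thus every profile recurs, and Lemma 3 applies. □

## 7 Longer Memories

**Proposition 2** *If play concentrates on $A$ for $H=1$ and every shock satisfying (1), then it does so for normal shocks, every $H$, and each rule of Section 2. This holds separately for common and for private shocks.*

**Proof.** Under the minimum rule, all payoffs in the record of the current strategy are at least the best alternative evaluation. The player moves exactly when a new payoff falls below that evaluation, and this payoff becomes the evaluation of the strategy she leaves. So play is the same as with $H=1$.

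For an average with weights $w_0,\dots,w_{H-1}$, let $Z_i(t)=\sum_h w_hz_i(t-h)$. For the maximum rule, let $Z_i(t)=\min_{h<H}z_i(t-h)$. The tail $G$ of $Z$ satisfies (1), with $\kappa=1/(\sigma^2\sum w_h^2)$ and $\kappa=H/\sigma^2$ respectively. From the $H$th period of a spell on, the current strategy has evaluation $u_i(s)-Z_i(t)$. We couple the process with the $H=1$ process whose shocks have the law of $Z$.

Define marks as negatives of evaluations. Again $y_i$ never falls. It also tends to infinity: $y_i\le B$ cannot persist through more than $HJ_i$ consecutive shocks above $B+U$, and such runs occur almost surely.

Consider a spell in a large stage $j$, and count time from its start. Let $\tau$ be the first $t\ge H$ with $Z_i(t)>r_i$ for some $i$. Call the spell *brief* if it lasts fewer than $H$ periods. Otherwise it ends at $\tau$. Let $q$ be the probability that $Z_i(t)>r_i$ for some $i$ at a given $t\ge H$. Then $G(r)\le q\le nG(r)$, and disjoint windows give $E\tau\le H/q$.

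Fix a small $\varepsilon>0$. We show that each of the following three *accidents* has conditional probability at most $e^{-aj^2}$, for some $a>0$.

1. One of the shocks in the first $H-1$ periods exceeds $\varepsilon j$. The bound is immediate.

2. Under an average rule, some residual $z_i(\tau-h)-w_hZ_i(\tau)/\sum_k w_k^2$ with $0\le h<H$ exceeds $\varepsilon j$. At a fixed $t$, the residuals are centered normal variables independent of all the $Z_l(t)$. The last $H$ shocks are also independent of the event $\tau>t-H$. Summing over $t$ bounds the probability by $qE\tau\le H$ times the probability of a large residual at a fixed time.

3. The time $\tau$, the movers and their values $Z_i(\tau)$ differ from those of an optimally coupled spell of the $H=1$ process.

For the third accident we use Theorem 2 of Arratia, Goldstein and Gordon (1989). Let finitely many indicators have means $p_\nu$, and let each be independent of the family of those outside a neighborhood containing itself. Let $b_1$ be the sum of $p_\nu p_{\nu'}$ over ordered pairs of neighbors. Let $b_2$ be the sum, over ordered pairs of distinct neighbors, of the probability that both occur. Then the joint law of the indicators is within $4(b_1+b_2)$ in total variation of that of independent Poisson variables with the same means.

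For $0<h<H$ and some $a'>0$,
$$P(Z_i(t)>r,\ Z_i(t+h)>r)\le G(r)\,e^{-2a'j^2}.$$
For an average, this follows by bounding $P(Z_i(t)+Z_i(t+h)>2r)$, since the correlation is below one. For the maximum rule, the event requires $h$ further shocks above $r$. We may also take $q\le e^{-2a'j^2}$.

Partition the possible sets of movers and their values into finitely many cells. Take one indicator for each cell and each time from $H$ to $e^{a'j^2}/q$, with neighbors less than $H$ periods apart. Then $b_1+b_2=O(e^{-a'j^2})$. The same bound holds for the independent sequence of the $H=1$ process, and it does not depend on the partition. That process has negligible probability of switching outside this range of times. Refining the partition gives the required coupling.

Next, start at a switch in a large stage $j_0$, and suppose that no accident occurs. We claim that there are at most $H\sum_iJ_i$ brief spells. Consider one of the first $H-1$ periods of a spell, and a player whose updated record contains only payoffs received since the start.

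Under the maximum rule, her newest payoff is at least $-U-\varepsilon j>-y_i$, so she stays. Under an average rule, her record has $h\ge1$ recent payoffs with shocks at most $\varepsilon j$. If $h<H$, they are preceded by the last $H-h$ payoffs of a spell that was not brief. The closing value $Z$ of that spell is at most $y_i+U$, because she chose the strategy again with that record. Her evaluation is therefore at least
$$-U-\theta(y_i+U)-\varepsilon j,\qquad\text{where }\theta=\max_{h\ge1}\frac{\sum_k w_kw_{k+h}}{\sum_k w_k^2}<1.$$
For $\varepsilon<1-\theta$ and large $j$ this exceeds $-y_i$, so again she stays. Each brief spell must thus end with an update that discards a payoff received before the start. This proves the claim.

The counting argument of Lemma 1(a) now shows that the expected number of spells in stage $j$ before the first accident is $O(j)$. The probability of any accident is at most $\sum_{j\ge j_0}O(j)e^{-aj^2}$, which tends to zero as $j_0\to\infty$. So almost surely there are finitely many accidents and finitely many brief spells.

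Hence, with probability tending to one as $k\to\infty$, play after switch $k$ agrees forever, period by period, with the $H=1$ process started from the state at that switch. That process concentrates on $A$ from every state, and the proposition follows. □

## 8 Discussion

The shock has the same distribution for all players and profiles. If one strategy had a heavier tail than another, we would expect that difference eventually to outweigh any difference in means. Additivity is less restrictive than it looks. The minimum and maximum rules use only the order of payoffs, so by taking logarithms the results cover positive profits multiplied by a lognormal market size. The definition of a threat point, and the gains in Theorem 1, then refer to proportional changes in profit.

We have treated perfectly correlated and independent shocks, and Theorem 1 shows that the difference matters. Extremes of imperfectly correlated normal variables are asymptotically independent. We therefore expect intermediate correlation to act like private shocks in the very long run, but we have not proved this.

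The long run is indeed long. By Lemma 1 there are only $O(\log t)$ switches in the first $t$ periods, since the largest shock up to $t$ is $O(\sqrt{\log t})$. The results also rely on old payoffs being kept until their strategy is played again. They do not cover the misremembering that Huck and Sarin add to their basic model.

Theorem 2 does not cover every two-player game. For example, take a $3\times3$ game in which, for some $c$, the mover alternates around the first two rows and columns as in matching pennies. Suppose also that a player who uses her third strategy against either of the first two is the mover. Then $K_c$ omits the profile in which both use their third strategy, and $\mu(c)=0$ by symmetry. We expect that efficiency can fail in such games, and we leave them open.

## 9 Conclusion

Bad luck makes an isolated agent with limited memory cautious. In the games studied here, normally distributed luck makes a group of such agents efficient. Their deteriorating memories make them ever slower to leave good outcomes than bad ones, and their occasional switches carry out a search that none of them intends. When the shock is common and there is a threat point, the result is a classical bargaining solution. One remembered payoff per strategy is enough.
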